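\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Rotation of Principal Directions for Analytic Diffusions]{Rotation of the Principal Directions of Quadratic Variation for Analytic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The principal components of a semimartingale $M$, in the sense of Ohashi and Simas, are its coordinates in a moving frame of eigenvectors of $[M]_t$. They are known to be semimartingales when $t\mapsto[M]_t$ is a generic $C^\infty$ curve, a hypothesis which excludes diffusive volatility. We determine how much the frame turns when the volatility is driven by a diffusion with real-analytic coefficients. No ellipticity, eigengap or genericity is assumed. The total rotation over $[t,T]$ either stays bounded as $t\downarrow0$ or is almost surely asymptotic to $\kappa\log(1/t)$, with $\kappa>0$ deterministic. The number of eigenvalue collisions obeys the same alternative.

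As a consequence, the centred principal components can always be chosen to be semimartingales, and their continuous quadratic variations are exactly the eigenvalues of $[M]$. Continuous versions exist after an enlargement of the filtration. A two-dimensional model with $\kappa=\sqrt3/4$ shows that both the centring and the enlargement are needed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For a system observed at high frequency, dependence between coordinates is naturally measured by quadratic covariation. Ohashi and Simas \cite{OS} built a principal component analysis on this idea. Given a continuous semimartingale $M=(M^1,\dots,M^d)$, they diagonalize the matrix
$$[M]_t=\big([M^i,M^j]_t\big)_{1\le i,j\le d};\quad 0\le t\le T,$$
at every time. If $\lambda^1_t\ge\dots\ge\lambda^d_t$ are its eigenvalues and $v^1_t,\dots,v^d_t$ are orthonormal eigenvectors, then the principal components are the processes $\langle v^i_t,M_t\rangle$.

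The reduced system should again be a semimartingale, and this depends on the variation of the directions $v^i$. In financial terms, that variation is the turnover of an eigenportfolio computed on an expanding window. The eigenvalues always have bounded variation \cite[Lemma 3.1]{OS}. For the eigenvectors, \cite[Proposition 3.1]{OS} assumes that $t\mapsto[M]_t$ is a generic $C^\infty$ curve and applies \cite[Theorem 7.6]{AKLM}. However, $[M]$ is not even $C^2$ once the spot covariance has a Brownian component.

There are two obstacles to removing this assumption. The speed of an eigenvector is governed by inverse eigengaps, and eigenvalues do collide, for example for independent assets. Moreover, the curve starts from $[M]_0=0$, where all the eigenvalues coincide. We therefore ask: \emph{how much do the principal directions turn under stochastic volatility, and are the principal components still semimartingales?}

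\subsection{Contributions}
We answer this question when
$$[M]_t=\int_0^tc(s,X_s)\,ds,$$
where $c$ is real-analytic and $X$ is a diffusion with real-analytic coefficients. The diffusion may be arbitrarily degenerate, and $[M]_t$ may be singular or have multiple eigenvalues at all times.

We first show that the spectral projections of $[M]_t$ continue through every collision as $C^1$ curves $P^1,\dots,P^r$ on $(0,T]$. Their total rotation is
\begin{equation}\label{Ldef}
L(t):=\frac12\int_t^T\Big(\sum_{a=1}^r\|\dot P^a_s\|^2\Big)^{1/2}ds.
\end{equation}
For $d=2$, this is the angle swept out by a principal axis. Theorem \ref{thmA} states that exactly one of the following holds:
$$L(0+)<\infty\ \text{ a.s.},\qquad\text{or}\qquad\lim_{t\downarrow0}\frac{L(t)}{\log(1/t)}=\kappa\ \text{ a.s. for a constant }\kappa\in(0,\infty).$$
Directions of bounded variation exist in the first case only. The same alternative holds for the number of collisions, and for the length of the path of any bounded semialgebraic function of $[M]_t$.

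Theorem \ref{thmB} shows that in both cases there is an adapted choice of directions for which the centred components $S^i=\langle v^i,M-M_0\rangle$ are semimartingales, with
$$[S^i]^c_t=\lambda^i_t;\quad0\le t\le T.$$
Thus the adapted directions collect as much quadratic variation as the best fixed directions chosen with hindsight. Continuous directions and components exist on an extension of the stochastic basis. Proposition \ref{example} gives a model in which no uncentred component is a semimartingale and no continuous eigenvector is adapted to the original filtration.

The proofs use no lower bound on eigengaps. We write length as an average number of visits to hypersurfaces in the space of matrices. Since $[M]$ has no martingale part, these hypersurfaces lift to sets which are tangent to the noise, and such sets are locally crossed in one direction only. A weighted number of visits is then a stochastic integral, and this integral is stable under rescaling at time zero.

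Let us compare these results with earlier work. A\"it-Sahalia and Xiu \cite{AX} define principal components through the spot covariance, for simple eigenvalues. Eigenvector equations for matrix diffusions are usually derived up to the first collision, which is then excluded for the model at hand. See Graczyk and Ma\l ecki \cite{GM} and, for a $C^1$ matrix process, Perruchaud \cite{Pe}. For deterministic analytic families, Rellich's theorem (see \cite{Kato}) settles the case of one parameter. With several parameters, Kurdyka and Paunescu \cite{KP} diagonalize after blowing up, and Rainer \cite{Ra} obtains eigenvectors of locally bounded variation on the parameter space. These results do not control the variation along a diffusion path issued from a singular point. The prototype of our logarithmic law is McKean's study \cite{McK} of the windings of integrated Brownian motion, a Gaussian and exactly self-similar model. To our knowledge, no such law was available for general analytic diffusions.

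\subsection{Organization of the paper}
Section \ref{prelim} contains the assumptions and the geometric tools. Section \ref{visits} proves the logarithmic law for visits to thin sets. Section \ref{directions} applies it to principal directions and components. Section \ref{examples} gives examples. The rescaling lemma is proved in the Appendix, Section \ref{appendix}.

\section{Assumptions and Preliminary Results}\label{prelim}

\subsection{Notation}
The basis $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ satisfies the usual conditions and carries an $m$-dimensional $\mathbb F$-Brownian motion $(B_t)_{t\ge0}$. We fix $T<\infty$ and a continuous $\R^d$-valued semimartingale $M$. The space of real symmetric $d\times d$ matrices is $\Sd$, with the Hilbert--Schmidt norm. We write $|E|$ for the Lebesgue measure of a set $E$. The occupation measure of a process is the expected time that it spends in a set. Constants $C$ may change from line to line.

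\begin{assumption}\label{A1}
There are an open set $U\subset\R\times\R^{d'}$, real-analytic maps $b,\sigma_1,\dots,\sigma_m:U\to\R^{d'}$ and $c:U\to\Sd$, and a continuous adapted process $X$ with deterministic $X_0$, such that $(t,X_t)\in U$ for $0\le t\le T$ and
$$dX_t=b(t,X_t)\,dt+\sum_{j=1}^m\sigma_j(t,X_t)\,dB^j_t,\qquad[M]_t=\int_0^tc(s,X_s)\,ds.$$
\end{assumption}

\begin{assumption}\label{A2}
For some $\alpha>0$, we have $|M_t-M_0|=O(t^\alpha)$ a.s. as $t\downarrow0$.
\end{assumption}

Assumption \ref{A1} is in force throughout. Assumption \ref{A2} is used only in Theorem \ref{thmB}, and it holds whenever the drift of $M$ has a locally bounded density.

\medskip
\noindent\textbf{Example:} The assumptions cover multi-asset Heston models under the Feller condition, Wishart models which stay positive definite, and analytic local volatility models. They do not cover square-root factors which reach zero.
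\medskip

An \emph{eigenframe} is a family $(v^1_t,\dots,v^d_t)$, $0<t\le T$, of orthonormal bases such that $[M]_tv^i_t=\mu^i_tv^i_t$ for some numbers $\mu^i_t$. It is \emph{ordered} if $\mu^i=\lambda^i$ for every $i$.

\begin{definition}
A nonincreasing random function $N:(0,T]\to[0,\infty]$ obeys the \textbf{logarithmic law} with rate $\kappa$ if $\kappa\in[0,\infty)$ is deterministic and, almost surely, $N$ is finite, $N(t)/\log(1/t)\to\kappa$ as $t\downarrow0$, and $N(0+)<\infty$ in case $\kappa=0$.
\end{definition}

\subsection{The orbit of the quadratic variation matrix}
Let $Y_t:=(t,X_t,[M]_t)$ and $y_0:=Y_0$. We denote by $t$ and $A$ the first and last coordinates on $U\times\Sd$. In Stratonovich form,
\begin{equation}\label{sde}
dY_t=V_0(Y_t)\,dt+\sum_{j=1}^mV_j(Y_t)\circ dB^j_t,
\end{equation}
where the vector fields are analytic and satisfy
\begin{equation}\label{kill}
V_0t=1,\qquad V_jt=0,\qquad V_jA=0;\quad1\le j\le m.
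\end{equation}
Let $\Orb$ be the orbit of $y_0$ under the local flows of $V_0,\dots,V_m$. By the theorem of Nagano and Sussmann \cite{Na,Su}, $\Orb$ is a connected immersed analytic submanifold, and its tangent spaces are spanned by $V_0,\dots,V_m$ and their iterated brackets. We give $\Orb$ its manifold topology and write $\dim\Orb=1+k$. If $k=0$, then $[M]$ is a deterministic analytic curve and our results are classical. So we assume $k\ge1$.

By \eqref{kill}, every point of $\Orb$ has an analytic chart $(t,x)\in\R\times\R^k$ in which $V_0=\partial_t$. We call it a \emph{flow chart} and set $\pi(t,x):=x$.

\begin{lemma}\label{orbit}
Almost surely, $Y$ is a continuous path in $\Orb$. Its occupation measure has a locally bounded density on $\Orb\setminus\{y_0\}$.
\end{lemma}

\begin{proof}
Regard \eqref{sde} as a rough differential equation driven by the Stratonovich lift of $B$ \cite{FV}. Outside one null set, it has a unique local solution through every point at every time, both forwards and backwards. The fields are tangent to the orbits, so this solution can be constructed in a chart of the orbit through that point. Hence the orbit of $Y_t$ is locally constant in $t$, and $Y$ is continuous in it.

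Now continue $Y$ up to its explosion time from $\Orb$. Its occupation measure $G$ is finite on compact sets, since $t$ is bounded on them. Put $\mathcal L=V_0+\frac12\sum_{j\ge1}V_j^2$. It\^o's formula gives $\int\mathcal L\varphi\,dG=0$ for $\varphi\in C_c^\infty(\Orb\setminus\{y_0\})$. By H\"ormander's theorem \cite{Ho}, $G$ has a smooth density off $y_0$.
\end{proof}

A polynomial $p$ on $\Sd$ is \emph{nontrivial} if $p\circ A$ does not vanish identically on $\Orb$. In that case the zero set of $p\circ A$ is null, by analyticity. Products of nontrivial polynomials are nontrivial.

\begin{definition}
A semialgebraic set $\Sigma\subset\Sd$ is \textbf{thin} if $\{y\in\Orb;\ A(y)\in\Sigma\}$ has empty interior in $\Orb$.
\end{definition}

\begin{lemma}\label{thin}
If $\Sigma$ is thin, then $\{y\in\Orb;\ A(y)\in\Sigma\}\subset\{p\circ A=0\}$ for a nontrivial polynomial $p$. Within a semialgebraic family of sets, the degree of $p$ is bounded.
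\end{lemma}

\begin{proof}
The set $\Sigma$ is described by the signs of finitely many polynomials. Let $p$ be the product of the nontrivial ones. All the signs are locally constant on $\Orb\cap\{p\circ A\ne0\}$. So the part of $A^{-1}(\Sigma)$ in this set is open, and hence empty.
\end{proof}

\subsection{Definable sets}
``Definable'' refers to the o-minimal structure $\R_{\rm an}$, generated by semialgebraic sets and restrictions of analytic functions to compact boxes. We use the following facts. See \cite{DM} for (O1)--(O3) and \cite[Chapter 5]{YC} for (O4).

\smallskip
\noindent\textbf{(O1)} In a definable family of subsets of $\R$, the number of connected components is bounded. A definable function on a box is continuous off a closed definable set with empty interior.

\smallskip
\noindent\textbf{(O2)} Let $S$ range over a definable family of subsets of an open box $J\times D\subset\R\times\R^k$. There is a definable family of closed sets $E\subset\bar D$ with empty interior which has the following property. If $S$ has empty interior, then over each component of $D\setminus E$ it is a finite union of disjoint analytic graphs $t=\phi(x)$.

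\smallskip
\noindent\textbf{(O3)} A positive definable function of $\eta\in(0,\eta_0)$ exceeds some power $\eta^a$ for all small $\eta$.

\smallskip
\noindent\textbf{(O4)} Consider a definable family of subsets of a bounded box, each with empty interior. Their $\eta$-neighbourhoods have measure at most $C\eta$ for $\eta\le1$, uniformly over the family.

\begin{lemma}\label{sublevel}
If $e$ is a positive definable function on a bounded box, then $|\{e\le\eps\}|\le C\eps^\beta$ for some $\beta>0$.
\end{lemma}

\begin{proof}
Let $E$ be a closed definable set with empty interior which contains the discontinuities of $e$ and the boundary of the box. The minimum of $e$ over the points at distance at least $\eta$ from $E$ is positive and definable in $\eta$. By (O3), it exceeds $\eta^a$ for small $\eta$. So $\{e\le\eta^a\}$ lies in the $\eta$-neighbourhood of $E$, and (O4) applies.
\end{proof}

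\section{Visits of the quadratic variation matrix to thin sets}\label{visits}

\subsection{Counting zeros}
The first estimate is based on Kac's counting formula \cite{Kac}. It requires no transversality.

\begin{lemma}\label{kac}
Fix $l\ge1$ and a box which is relatively compact in a flow chart. There is a constant $K$ with the following property. If $p$ is nontrivial of degree at most $l$, and $O$ is an open subset of the box on which the occupation density of $Y$ is at most $g$, then
$$\E\,\#\{t\in(0,T];\ Y_t\in O,\ p([M]_t)=0\}\le Kg\,|\pi O|.$$
\end{lemma}

\begin{proof}
Put $f=p\circ A$ and $I=\{t\in(0,T];\ Y_t\in O\}$. By \eqref{kill}, the path $F_t=f(Y_t)$ is $C^1$ on $I$, with $\dot F_t=\partial_tf(Y_t)$. Since $\{f=0\}$ is null, a.s. $F$ vanishes on no interval of $I$. Given finitely many zeros of $F$, we can therefore choose disjoint intervals in $I$, each joining one of these zeros to a point where $F\ne0$. It follows that
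$$\#\{t\in I;\ F_t=0\}\le\liminf_{\eta\downarrow0}\frac1\eta\int_I\one_{\{|F_t|<\eta\}}|\dot F_t|\,dt.$$
By Fatou's lemma, the expectation is at most
$$g\liminf_{\eta\downarrow0}\int_{\pi O}\frac1\eta\int\one_{\{|f(t,x)|<\eta\}}|\partial_tf(t,x)|\,dt\,dx,$$
where $t$ runs over the side of the box. Each component of $\{t;\ \partial_tf(t,x)\ne0\}$ contributes at most $2\eta$ to the inner integral. By (O1), the number of components is bounded uniformly in $x$ and in the coefficients of $p$.
\end{proof}

\subsection{Rescaling at the origin}
Take a flow chart centred at $y_0$ and positive integers $w_1,\dots,w_k$. Set
$$\delta_\eps(t,x):=(\eps^2t,\eps^{w_1}x_1,\dots,\eps^{w_k}x_k),\qquad\|(t,x)\|:=\max\big\{|t|^{1/2},|x_1|^{1/w_1},\dots,|x_k|^{1/w_k}\big\}.$$
We extend $V_1,\dots,V_m$ to $\R^{1+k}$ by multiplying them by a smooth cutoff equal to one near the origin, and we keep $V_0=\partial_t$. Define $V_0^\eps=\partial_t$ and
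$$V_j^\eps(f\circ\delta_\eps)=\eps\,(V_jf)\circ\delta_\eps;\quad 1\le j\le m.$$
Let $Y^\eps$ solve \eqref{sde} for these fields, started from $0$ and driven by the same $B$. Let $\mathcal L^\eps$ be its generator. Then $Y^1=Y$ up to a positive stopping time. If $\theta$ is the transformation $B\mapsto(2B_{t/4})_{t\ge0}$ of Wiener space, then
\begin{equation}\label{scaling}
\delta_{2^n}Y^1_{4^{-n}t}=Y^{2^{-n}}_t\circ\theta^n.
\end{equation}
Recall that $\theta$ is measure preserving and ergodic. We write
$$Q:=\{\|y\|<4\}=J\times D,\quad J=(-16,16),\qquad Q':=\{1/4<\|y\|<4\}.$$

\begin{lemma}\label{rescale}
The chart, the weights and $\eps_0>0$ can be chosen so that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] There are fields $V_j^0$ such that $V_j^\eps=V_j^0+O(\eps)$ in $C^l(\bar Q)$ for every $l$.
\item[(ii)] The occupation density of $Y^\eps$ is bounded on $Q'$, uniformly in $\eps$.
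\item[(iii)] $\E\sup_{t\le16}|Y^\eps_t-Y^{\eps/2}_t|^2\le C\eps^2$.
\item[(iv)] $\log\|Y_t\|\sim\frac12\log t$ a.s. as $t\downarrow0$.
\end{enumerate}
\end{lemma}

The proof is in the Appendix. We take $\eps_0$ so small that the cutoff equals one near $\{\|y\|\le8\eps_0\}$.

\subsection{The logarithmic law}
Fix a semialgebraic family $(\Sigma_u)_{u\in\mathcal U}$ of subsets of $\Sd$, where $\mathcal U$ is a bounded box. We assume that $\Sigma_u$ is thin for almost every $u$. The sets
$$S^\eps_u:=\{y\in Q;\ A(\delta_\eps y)\in\Sigma_u\};\quad0<\eps\le\eps_0,\ u\in\mathcal U,$$
form a definable family. Let $E^\eps_u$ be the sets provided by (O2). For $(t,x)\in Q$, put
$$H^\eps_u(t,x):=\#\{s\le t;\ (s,x)\in S^\eps_u\}$$
if this number is finite. Put $H^\eps_u=0$ at all other points of $\R^{1+k}$. By (O1), this is a bounded, integer-valued, definable function of $(\eps,u,t,x)$.

The proof of Lemma \ref{kac} applies to $Y^\eps$ and $p\circ A\circ\delta_\eps$. The constant $K$ does not depend on $\eps$, because $\delta_\eps$ maps lines parallel to the $t$-axis to such lines. Together with Lemmas \ref{thin} and \ref{rescale}(ii), this gives
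\begin{equation}\label{kac2}
\E\,\#\{t;\ Y^\eps_t\in S^\eps_u\cap O\}\le C|\pi O|
\end{equation}
for open $O\subset Q'$ and thin $\Sigma_u$, uniformly in $\eps$ and $u$.

The next identity turns a number of visits into an It\^o integral with a bounded integrand.

\begin{lemma}\label{count}
Suppose that $\Sigma_u$ is thin, and let $\chi\in C_c^\infty\big(J\times(D\setminus E^\eps_u)\big)$ vanish at the origin. Then
$$\sum_{t:\,Y^\eps_t\in S^\eps_u}\chi(Y^\eps_t)=-\int_0^{16}H^\eps_u(Y^\eps_t)\Big(\mathcal L^\eps\chi(Y^\eps_t)\,dt+\sum_{j=1}^mV^\eps_j\chi(Y^\eps_t)\,dB^j_t\Big)\quad a.s.$$
\end{lemma}

\begin{proof}
By a partition of unity in $x$, we may suppose that $\chi$ is supported in $J\times D'$, where $D'$ is a ball in $D\setminus E^\eps_u$. Over $D'$, the set $S^\eps_u$ is a disjoint union of graphs $\{h=0\}$ with $h=t-\phi(x)$, and $H^\eps_u$ is the sum of the functions $\one_{\{h\ge0\}}$. So it suffices to treat one graph.

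By Lemma \ref{thin}, the graph lies in the zero set of a function $p\circ A\circ\delta_\eps$ with $p$ nontrivial. This zero set has empty interior, and by \eqref{kill} it is invariant under the local flow of $V_j^\eps$ for $j\ge1$. Hence $V^\eps_j$ is tangent to the graph, since otherwise its flow would sweep out an open set of zeros. Thus $V_j^\eps h=a_jh$ with $a_j$ smooth, while $V_0^\eps h=1$.

Take an open neighbourhood of $\operatorname{supp}\chi$ which is relatively compact in $J\times D'$. Consider the successive intervals $[\tau,\tau']$ from an entrance of $Y^\eps$ into $\operatorname{supp}\chi$ to its next exit from this neighbourhood. There are finitely many of them. On each one, $h(Y^\eps)$ solves a linear equation, so that
$$h(Y^\eps_t)=e^{\xi_t}\Big(h(Y^\eps_\tau)+\int_\tau^te^{-\xi_s}ds\Big),\qquad\xi_t=\sum_j\int_\tau^ta_j(Y^\eps_s)\circ dB^j_s.$$
Therefore $h(Y^\eps)$ has at most one zero in $[\tau,\tau']$. It is negative before that zero and positive after it. The process $\one_{\{h\ge0\}}(Y^\eps)$ is thus constant except for a unit jump at the visit. Since $\chi(Y^\eps)$ vanishes at $\tau$ and $\tau'$, integration by parts gives
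$$\sum_{\tau\le t\le\tau':\,h(Y^\eps_t)=0}\chi(Y^\eps_t)=-\int_\tau^{\tau'}\one_{\{h\ge0\}}(Y^\eps_t)\,d\chi(Y^\eps_t).$$
It remains to sum over the intervals and apply It\^o's formula.
\end{proof}

\begin{proposition}\label{loglaw}
The function
$$N(t):=\int_{\mathcal U}\#\{s\in[t,T];\ [M]_s\in\Sigma_u\}\,du$$
obeys the logarithmic law. In particular, so does the number of visits to a single thin set.
\end{proposition}

\begin{proof}
\emph{Step 1: Finiteness.} Cover $\Orb\setminus\{y_0\}$ by countably many open boxes, each relatively compact in a flow chart which omits $y_0$. By Lemmas \ref{orbit}, \ref{thin} and \ref{kac}, the visits made while $Y$ is in a given box contribute a finite expectation to $N(0+)$. For $t>0$, the compact set $Y([t,T])$ is covered by finitely many boxes. Hence $N(t)<\infty$.

\smallskip
\emph{Step 2: Comparison of two scales.} Choose a smooth $\psi\ge0$, compactly supported in $\{1/2<\|y\|<2\}$, such that $\sum_{n\in\mathbb Z}\psi\circ\delta_{2^n}=1$ off the origin. Put
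$$R^\eps_u:=\sum_{t:\,Y^\eps_t\in S^\eps_u}\psi(Y^\eps_t),\qquad R^\eps:=\int_{\mathcal U}R^\eps_u\,du.$$
By \eqref{kac2}, $\E R^\eps\le C$. Writing $\eps'=\eps/2$, we claim that
\begin{equation}\label{cauchy}
\E|R^\eps-R^{\eps'}|\le C\eps^\gamma\quad\text{for some }\gamma>0.
\end{equation}

Fix $u$ with $\Sigma_u$ thin, and let $0<\eta<1$. Choose a smooth function $\rho:\R^k\to[0,1]$ with $\|\rho\|_{C^3}\le C\eta^{-3}$ which vanishes within distance $\eta$ of $E^\eps_u\cup E^{\eps'}_u$ and equals one at distance at least $3\eta$. Set $\chi(t,x)=\psi(t,x)\rho(x)$. By \eqref{kac2} and (O4), replacing $\psi$ by $\chi$ changes $R^\eps_u$ and $R^{\eps'}_u$ by at most $C\eta$ in $L^1$.

Lemma \ref{count} applies to both modified sums. Let $\Xi^\eps$ denote $\mathcal L^\eps\chi$ or $V_j^\eps\chi$. It is supported in $Q'$, and Lemma \ref{rescale}(i) gives
$$|\Xi^\eps|\le C\eta^{-3},\qquad|\Xi^\eps(y)-\Xi^{\eps'}(y')|\le C\eta^{-3}\big(\eps+|y-y'|\big).$$
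The It\^o isometry and Lemma \ref{rescale}(iii) now yield
\begin{equation}\label{compare}
\E|R^\eps_u-R^{\eps'}_u|\le C\eta+C\eta^{-3}\big(\eps+\Pi_u^{1/2}\big),
\end{equation}
where
$$\Pi_u:=\int_0^{16}\mathbb P\big\{Y^\eps_t\in Q',\ H^\eps_u(Y^\eps_t)\ne H^{\eps'}_u(Y^{\eps'}_t)\big\}\,dt.$$

Since $H^{\eps'}_u$ is integer-valued, the event in $\Pi_u$ forces one of three things:
\begin{itemize}
\item $H^\eps_u$ and $H^{\eps'}_u$ differ at the point $Y^\eps_t$;
\item $Y^\eps_t$ is within distance $\sqrt\eps$ of a discontinuity of $H^{\eps'}_u$;
\item $|Y^\eps_t-Y^{\eps'}_t|>\sqrt\eps$.
\end{itemize}
By Lemma \ref{rescale}(ii)--(iii), (O1) and (O4), we obtain
$$\Pi_u\le C\,\big|\{H^\eps_u\ne H^{\eps'}_u\}\big|+C\sqrt\eps.$$
For each $(u,y)\in\mathcal U\times Q$, the function $\eps\mapsto H^\eps_u(y)$ is constant on a maximal interval $(0,e(u,y))$, by (O1). The function $e$ is positive and definable, and $H^\eps_u(y)\ne H^{\eps'}_u(y)$ implies $e(u,y)\le\eps$. Lemma \ref{sublevel} therefore gives $\int\Pi_u\,du\le C\eps^\beta$ for some $\beta\in(0,1/2]$. Integrating \eqref{compare} in $u$ and taking $\eta=\eps^{\beta/8}$ proves \eqref{cauchy}.

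\smallskip
\emph{Step 3: The ergodic theorem.} By \eqref{cauchy}, there is an integrable functional $R\ge0$ of $B$ such that $\E|R^{2^{-n}}-R|\le C2^{-\gamma n}$ for large $n$. Since $\theta$ preserves the measure,
\begin{equation}\label{summable}
\sum_n\big|R^{2^{-n}}\circ\theta^n-R\circ\theta^n\big|<\infty\quad a.s.
\end{equation}
By \eqref{scaling}, for all large $n$,
$$R^{2^{-n}}\circ\theta^n=\int_{\mathcal U}\ \sum_{s\le4^{1-n}:\,[M]_s\in\Sigma_u}\psi(\delta_{2^n}Y_s)\,du.$$
A visit at a small time $s$ has total weight one in these sums. By Lemma \ref{rescale}(iv), this weight is carried by indices $n=(1+o(1))\log_4(1/s)$. The remaining visits make a finite contribution, by Step 1.

If $\E R=0$, then \eqref{summable} gives $N(0+)<\infty$. In any case, for each $a\in(0,1)$, the quantity $N(t)$ lies, up to a bounded error, between the sums of $R\circ\theta^n$ over $n\le(1-a)\log_4(1/t)$ and over $n\le(1+a)\log_4(1/t)$. Birkhoff's theorem gives the logarithmic law with rate $\E R/\log4$.
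\end{proof}

\section{Principal directions and their components}\label{directions}

\subsection{Continuation through collisions}
Let $r$ be the largest number of distinct eigenvalues of $A(y)$ for $y\in\Orb$. The polynomial
$$\Delta(A):=\det\big(\operatorname{tr}A^{i+j-2}\big)_{1\le i,j\le r}=\sum_{i_1<\dots<i_r}\ \prod_{a<b}(\lambda_{i_a}-\lambda_{i_b})^2$$
is nontrivial. It vanishes exactly when $A$ has fewer than $r$ distinct eigenvalues. A \emph{collision time} is a time $t>0$ with $\Delta([M]_t)=0$. By Proposition \ref{loglaw}, collision times can accumulate only at zero.

We call $y\in\Orb$ \emph{regular} if, near $y$, we can write $A=\sum_a\nu_aP_a$ with analytic functions $\nu_a$ and analytic, nonzero, orthogonal projections $P_a$ whose sum is the identity.

\begin{lemma}\label{regular}
Almost surely, $Y_t$ is regular for every $t\in(0,T]$.
\end{lemma}

\begin{proof}
We first show that an analytic symmetric matrix function is regular at almost every point of any analytic hypersurface $\{h=0\}$. This is the splitting argument of \cite{AKLM} with parameters; compare \cite{KP}. We work locally and use induction on the size of the matrix. Subtract a scalar function to make the trace zero. If the remainder vanishes identically, we are done. Otherwise it equals $h^lA'$, where $l\ge0$ and $A'$ is analytic, traceless, and nonzero at almost every point of the hypersurface. At such a point, $A'$ has two distinct eigenvalues. Its Riesz projections then split it, in a neighbourhood, into smaller analytic symmetric blocks. We apply the induction hypothesis in countably many such neighbourhoods.

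Points of $\Orb$ where $\Delta\circ A\ne0$ are regular, again by Riesz projections. Each zero of $\Delta\circ A$ has finite order, so it lies on the nonsingular part of the zero set of some partial derivative. Thus $\{\Delta\circ A=0\}$ is covered by countably many analytic hypersurfaces. Consequently the irregular points have zero $k$-dimensional Hausdorff measure, and their image under $\pi$ is null in every flow chart. In each box from Step 1 above, they therefore lie in open sets $O$ with $|\pi O|$ arbitrarily small. Lemma \ref{kac} with $p=\Delta$ shows that they are not visited.
\end{proof}

\begin{proposition}\label{branches}
Almost surely, there are $C^1$ curves of orthogonal projections $P^1,\dots,P^r$ on $(0,T]$ which are the spectral projections of $[M]_t$ at all non-collision times. They are unique up to a permutation. The unordered family $\{P^a_t\}$ and the matrix
$$\Gamma_t:=\sum_{a=1}^r\dot P^a_tP^a_t$$
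are adapted. The flow of $\dot v=\Gamma v$ from time $s$ to time $t$ is orthogonal and maps the range of $P^a_s$ onto that of $P^a_t$.
\end{proposition}

\begin{proof}
Near a regular point, merge the terms for which the germs $\nu_a$ agree. Distinct analytic germs differ on a dense open set, so exactly $r$ terms remain. On $\{\Delta\circ A\ne0\}$, the $P_a$ are the spectral projections and are locally smooth functions of $A$. Hence $V_jP_a=0$ for $j\ge1$, first on this set and then everywhere by continuity. By It\^o's formula, $P_a(Y_t)$ is $C^1$ with derivative $V_0P_a(Y_t)$.

The family $\{P_a(y)\}$ and the matrix $\sum_a(V_0P_a)P_a(y)$ depend only on the regular point $y$. This gives adaptedness. Distinct members of the family are at distance at least one from each other. By Lemma \ref{regular}, a labelling at one time therefore extends uniquely and continuously to $(0,T]$.

The last assertion is Kato's parallel transport \cite[Chapter II, \S4]{Kato}. Differentiating $\sum_a(P^a)^2=I$ gives $\Gamma=-\sum_aP^a\dot P^a=-\Gamma^\top$. Hence $\Gamma P^a-P^a\Gamma=\dot P^aP^a+P^a\dot P^a=\dot P^a$.
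\end{proof}

\subsection{Main Results}
Proposition \ref{branches} gives a meaning to the rotation $L$ in \eqref{Ldef}.

\begin{theorem}\label{thmA}
Suppose that Assumption \ref{A1} holds.
\begin{enumerate}
\item[(a)] The number of collision times in $[t,T]$ obeys the logarithmic law.
\item[(b)] Let $\Theta:\Sd\to\R^l$ be bounded and semialgebraic. Almost surely, $s\mapsto\Theta([M]_s)$ has finitely many discontinuities in each $[t,T]$, and their number is $O(\log(1/t))$ as $t\downarrow0$. The total length of its continuous arcs over $[t,T]$ obeys the logarithmic law.
\item[(c)] The rotation $L$ obeys the logarithmic law, with some rate $\kappa$. If $\kappa=0$, there is an adapted eigenframe which is continuous and of bounded variation on $[0,T]$. If $\kappa>0$, then a.s. every eigenframe has infinite variation on $(0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition \ref{loglaw} for the thin set $\{\Delta=0\}$.

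For (b), partition $\Sd$ into finitely many semialgebraic sets on each of which $\Theta$ is continuous. Let $p$ be the product of the nontrivial polynomials in their descriptions. Between consecutive zeros of $p([M]_s)$, the matrix $[M]_s$ stays in one piece. So Proposition \ref{loglaw} bounds the number of discontinuities.

For $|z|\le1$ and $|h|\le1+\sup|\Theta|$, put
$$\Sigma_{z,h}:=\{A\in\Sd;\ \langle z,\Theta(A)\rangle=h\},$$
and let $\Sigma_{z,h}$ be empty for other values of $(z,h)\in\R^l\times\R$. For fixed $z$ these sets are disjoint, so all but countably many of them are thin. By Banach's indicatrix theorem, every continuous arc $\omega$ in $\R^l$ satisfies Crofton's formula
$$\int_{|z|\le1}\int_\R\#\{s;\ \langle z,\omega_s\rangle=h\}\,dh\,dz=C_l\operatorname{length}(\omega),$$
with $C_l\in(0,\infty)$. The finitely many discontinuities affect only a null set of pairs $(z,h)$. Hence the length in (b) is a constant multiple of the function $N$ in Proposition \ref{loglaw}.

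For (c), let $\Theta(A)$ be one half of the list of spectral projections of $A$, in decreasing order of the distinct eigenvalues and padded with zeros. This map is bounded and semialgebraic, and the corresponding length is $L$. So (b) applies.

If $\kappa=0$, then $\Gamma$ is integrable on $(0,T]$ and the limits $P^a_{0+}$ exist. Their unordered family is deterministic, by Blumenthal's law. Choose an orthonormal basis of each of their ranges and transport it by $\dot v=\Gamma v$. This gives the required eigenframe.

Conversely, let $v$ be any eigenframe. Let $s,s'$ be non-collision times such that $\|P^a_s-P^a_{s'}\|\le1/2$ for all $a$. We claim that
$$\|P^a_s-P^a_{s'}\|\le2\sum_i|v^i_s-v^i_{s'}|.$$
If each $v^i$ lies in the same branch at both times, this follows by writing $P^a$ as a sum of matrices $v^i(v^i)^\top$. Otherwise, $P^b_sv^i_s=v^i_s$ and $P^b_{s'}v^i_{s'}=0$ for some $i$ and $b$. Then $|v^i_s-v^i_{s'}|\ge|P^b_{s'}v^i_s|\ge1/2$, and the claim holds again. Summing over fine partitions gives $L(t)\le r\sum_i\operatorname{Var}_{[t,T]}v^i$. This completes the proof.
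\end{proof}

For an eigenframe $v$, the \emph{centred principal components} are
$$S^i_0:=0,\qquad S^i_t:=\langle v^i_t,M_t-M_0\rangle;\quad0<t\le T.$$

\begin{theorem}\label{thmB}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Then there exist
\begin{enumerate}
\item[(a)] an ordered, c\`adl\`ag, $\mathbb F$-adapted eigenframe, with finitely many jumps in each interval $[t,T]$;
\item[(b)] an eigenframe which is $C^1$ on $(0,T]$ and adapted on an extension of the stochastic basis in which every $\mathbb F$-martingale remains a martingale.
\end{enumerate}
For both eigenframes, the variation over $[t,T]$ is a.s. $O(\log(1/t))$, the processes $S^1,\dots,S^d$ are semimartingales on $[0,T]$, and
\begin{equation}\label{qv}
[S^i]^c_t=\mu^i_t;\quad0<t\le T.
\end{equation}
In case (a), $\mu^i=\lambda^i$. In case (b), the $S^i$ are continuous.
\end{theorem}

\begin{proof}
\emph{Construction of (a).} By semialgebraic choice, there is a semialgebraic map $\Theta$ which assigns to each $A\in\Sd$ an ordered orthonormal basis of eigenvectors. By Theorem \ref{thmA}(b), the variation of $\Theta([M])$ over $[t,T]$, jumps included, is $O(\log(1/t))$. Let $v_t$ be its right limit for $t<T$, and let $v_T=\Theta([M]_T)$. This is an ordered eigenframe because $[M]$ is continuous. It is adapted because $\mathbb F$ is right-continuous.

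\smallskip
\emph{Construction of (b).} Work on a product extension. Given $\mathcal F_T$, choose an orthonormal basis of the range of each $P^a_T$, uniformly and independently, and list the $d$ vectors in uniformly random order. Transport this frame backwards by $\dot v=\Gamma v$. By Proposition \ref{branches}, we obtain a $C^1$ eigenframe with $\operatorname{Var}_{[t,T]}v^i\le2L(t)$.

Put $\mathcal G_t=\mathcal F_t\vee\sigma(v_t)$ for $t>0$. These $\sigma$-fields increase, because $v_s$ is determined by $v_t$ and $\Gamma|_{[s,t]}$ when $s\le t$. The transport is orthogonal and $\mathcal F_T$-measurable. Hence the conditional law of $v_t$ given $\mathcal F_T$ is obtained by the same random choice applied to $\{P^a_t\}$. This law does not depend on the labelling, so it is $\mathcal F_t$-measurable. Therefore $\E[\zeta\mid\mathcal G_t]=\E[\zeta\mid\mathcal F_t]$ for every integrable $\mathcal F_T$-measurable $\zeta$. So martingales are preserved. By right-continuity, this remains true for the usual augmentation, with $\mathcal G_0=\bigcap_{t>0}\mathcal G_t$.

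\smallskip
\emph{The semimartingale property.} In both cases, integration by parts gives
$$S^i_t-S^i_s=\int_s^t\langle v^i_-,dM\rangle+\int_{(s,t]}\langle M-M_0,dv^i\rangle;\quad0<s<t.$$
Split $(0,T]$ into dyadic intervals. Assumption \ref{A2} and the logarithmic bound give, with a finite random $C$,
$$\int_{(0,T]}|M-M_0|\,|dv^i|\le C\sum_{n\ge1}n2^{-\alpha n}<\infty.$$
The process $v^i_-\one_{(0,T]}$ is bounded and predictable, and $S^i_s\to0$ as $s\downarrow0$. Letting $s\downarrow0$, we see that $S^i$ is a stochastic integral plus an adapted process of bounded variation. In particular,
$$[S^i]^c_t=\int_0^t\langle v^i_s,c(s,X_s)v^i_s\rangle\,ds.$$

\smallskip
\emph{Proof of \eqref{qv}.} We use Hadamard's variational formula. Between its jumps, $v^i$ is continuous, of locally bounded variation and of unit length. Hence
$$d\mu^i=d\langle v^i,[M]v^i\rangle=\langle v^i,cv^i\rangle\,dt+2\mu^i\langle v^i,dv^i\rangle=\langle v^i,cv^i\rangle\,dt.$$
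In both cases $\mu^i$ is continuous and $\mu^i_{0+}=0$. This proves \eqref{qv}.
\end{proof}

\begin{remark}
The last computation also applies to the smooth frames of \cite{OS}. So the two quantities which are distinguished in \cite[Remark 3.2]{OS} in fact coincide. The rotation appears in the cross brackets instead. In case (b), differentiating $\langle v^i,[M]v^j\rangle=0$ gives $d[S^i,S^j]=(\mu^i-\mu^j)\langle dv^i,v^j\rangle$ for $i\ne j$.
\end{remark}

\section{Examples and Applications}\label{examples}

\subsection{Finite rotation}
Suppose that $c(0,X_0)$ has $r$ distinct eigenvalues, for instance that its spectrum is simple. Near time zero, each $P^a_t$ is then a smooth function of $[M]_t/t$. Since $X$ is $1/3$-H\"older,
$$\frac{d}{dt}\frac{[M]_t}{t}=\frac1{t^2}\int_0^t\big(c(t,X_t)-c(s,X_s)\big)\,ds=O(t^{-2/3}).$$
Hence $\kappa=0$, whatever collisions occur later. Whenever $\kappa=0$, Theorem \ref{thmA}(c) shows that the uncentred components $\langle v^i,M\rangle$ can be chosen to be continuous $\mathbb F$-semimartingales.

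\subsection{Infinite rotation}
Identify $\R^2$ with $\mathbb C$. Let $\mathbb F$ be generated by two independent planar Brownian motions $W$ and $W'$ started from zero. For $w\in\mathbb C$, let $c(w)$ be the positive definite symmetric map $v\mapsto(1+|w|^2)v+w\bar v$. Put
\begin{equation}\label{model}
M_t=M_0+\int_0^tc(W_s)^{1/2}dW'_s,\qquad Z_t=\int_0^tW_s\,ds.
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold with $X=W$. The traceless part of $[M]_t$ is $v\mapsto Z_t\bar v$. If $Z_t\ne0$, the unit eigenvectors are therefore the solutions of
\begin{equation}\label{root}
v^2=\pm Z_t/|Z_t|.
\end{equation}

\begin{proposition}\label{example}
In the model \eqref{model}, the following hold.
\begin{enumerate}
\item[(a)] There are no collision times, and $\kappa=\sqrt3/4$.
\item[(b)] If $M_0\ne0$, then a.s. there is no choice of unit eigenvectors $v_t$ for which $\langle v_t,M_t\rangle$ has a limit as $t\downarrow0$. In particular, no uncentred component is a semimartingale.
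\item[(c)] No continuous process of unit eigenvectors on $(0,T]$ is $\mathbb F$-adapted.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix $t>0$ and $K<\infty$. On $\{\sup_{s\le T}|W_s|\le K\}$, a zero of $Z$ in $[t,T]$ forces $|Z|\le K/n$ at some point of a grid of mesh $1/n$. The planar density of $Z_s$ is bounded for $s\ge t$, so this has probability $O(1/n)$. Hence $Z$ has no positive zero.

Let $\vartheta$ be a continuous argument of $Z$. Then
$$L(t)=\frac12\int_t^T|\dot\vartheta_s|\,ds,\qquad\dot\vartheta=\frac{\operatorname{Im}(\bar ZW)}{|Z|^2}.$$
By Brownian scaling, $s|\dot\vartheta_s|$ is stationary and ergodic in $\log s$. The coordinates of $Z_1$ have variance $1/3$. The vector $W_1-\frac32Z_1$ is independent of $Z_1$, and its coordinates have variance $1/4$. Thus
$$\E|\dot\vartheta_1|=\frac12\sqrt{\frac2\pi}\;\E\frac1{|Z_1|}=\frac12\sqrt{\frac2\pi}\sqrt{\frac{3\pi}2}=\frac{\sqrt3}2,$$
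and Birkhoff's theorem gives $\kappa=\sqrt3/4$.

(b) By \eqref{root}, every unit eigenvector satisfies
\begin{equation}\label{square}
\big|2\langle v_t,M_t\rangle^2-|M_t|^2\big|=\big|\operatorname{Re}(\bar M_t^2Z_t)\big|/|Z_t|.
\end{equation}
So a limit of $\langle v_t,M_t\rangle$ would force $|\operatorname{Re}(\bar M_0^2Z_t)|/|Z_t|$ to converge. By Blumenthal's law, this happens either with probability zero, or a.s. and with a constant limit. The second case is impossible, because the law of this ratio is nondegenerate and does not depend on $t$.

(c) Suppose that $v$ is continuous and adapted. The sign in \eqref{root} is constant in time, so it is deterministic by Blumenthal's law. Let $\iota$ be the measure-preserving involution $(W,W')\mapsto(-W,W')$. The ratio $(v_t\circ\iota)/v_t$ is continuous and adapted, and its square is $-1$. Hence it too is a deterministic constant, equal to $\pm\mathrm i$. Applying $\iota$ twice gives $v=-v$, a contradiction.
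\end{proof}

The obstruction in (c) is of the same kind as in Tsirelson's equation; see \cite{YY}. The analogous loss of a root of unity for powers of planar Brownian motion is classical and goes back, to our knowledge, to Stroock and Yor.

\begin{remark}
If $W$ in \eqref{model} is a real Brownian motion, then $L\equiv0$. The collision times are the zeros of integrated Brownian motion, studied in \cite{McK}, and they accumulate at zero. An ordered eigenframe must jump whenever $Z$ changes sign. So ordering and continuity cannot be combined in Theorem \ref{thmB}, even on an extension.
\end{remark}

\begin{remark}
Analyticity cannot be replaced by smoothness, because of Rellich's example (see \cite{AKLM}). Take $T=2$, and replace $W$ in \eqref{model} by the derivative of the deterministic $C^\infty$ curve $Z_t=t\exp\big(-(t-1)^{-2}+\mathrm i(t-1)^{-1}\big)$. Identity \eqref{square}, applied to $M-M_0$, shows that no centred component has a one-sided limit at $t=1$.
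\end{remark}

\subsection{Stochastic PDEs with finite-dimensional realizations}
As in \cite[Section 6]{OS}, consider a solution of the form $\phi_t+\sum_jM^j_te_j$, where $\phi$ has null quadratic variation and $e_1,\dots,e_d$ is a basis of the invariant subspace. Suppose that the factor process $M$ satisfies Assumptions \ref{A1} and \ref{A2}. These assumptions are preserved by linear maps, so we may take the basis to be orthonormal. The quadratic variation operator of the solution then has matrix $[M]_t$ on this subspace. Theorems \ref{thmA} and \ref{thmB} apply to its eigenfunctions and to the associated factors. No rank condition is needed, so pure drift factors are allowed.

\section{Appendix: Proof of Lemma \ref{rescale}}\label{appendix}

We use the privileged coordinates of control theory \cite{BS,He} and recall their construction.

\smallskip
\emph{The chart.} Give $V_0$ weight $2$ and $V_1,\dots,V_m$ weight $1$. Weights add under brackets and products. Choose brackets $Z_0,\dots,Z_k$, of weights $w_0,\dots,w_k$, which form a basis of $T_{y_0}\Orb$ with the following property: at $y_0$, every bracket of weight $w$ is a combination of those $Z_i$ with $w_i\le w$. By \eqref{kill}, $V_0$ is the only bracket which does not annihilate $t$. So we may take $Z_0=V_0$. The map
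$$(t,x)\mapsto e^{tZ_0}e^{x_1Z_1}\cdots e^{x_kZ_k}y_0$$
defines a flow chart, in which
\begin{equation}\label{ordered}
\partial_t^{n_0}\partial_{x_1}^{n_1}\cdots\partial_{x_k}^{n_k}f(0)=Z_k^{n_k}\cdots Z_0^{n_0}f(y_0).
\end{equation}

Every product of brackets of total weight $w$, evaluated at $y_0$, is a combination of the functionals \eqref{ordered} with $\sum_in_iw_i\le w$. This follows by induction on the number of factors. Indeed, factors commute modulo shorter products of the same weight. The leftmost factor matters only through its value at $y_0$, so it can be replaced by a combination of the $Z_i$ of no greater weight. We move each factor to the left in turn, replace it, and finally reorder. In particular,
\begin{equation}\label{order}
\text{every product of weight less than $w_i$ annihilates $x_i$ at $y_0$.}
\end{equation}

\smallskip
\emph{Proof of (i).} By \eqref{ordered} and \eqref{order}, the Taylor series of $V_jx_i$ contains only monomials of weight at least $w_i-1$. So the coefficients
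$$V_j^\eps x_i=\eps^{1-w_i}(V_jx_i)\circ\delta_\eps;\quad j\ge1,$$
extend analytically to $\eps=0$ on bounded sets.

\smallskip
\emph{Proof of (ii).} Let $Z_i^\eps$ be the brackets of the rescaled fields which correspond to the $Z_i$. Then
$$\det(Z_0^\eps,\dots,Z_k^\eps)(y)=\det(Z_0,\dots,Z_k)(\delta_\eps y)\longrightarrow1\quad\text{as }\eps\downarrow0,$$
uniformly on $\{\|y\|<8\}$. The adjoint of $\mathcal L^\eps$ has the form
$$\mathcal P^\eps=\tfrac12\sum_{j\ge1}(V_j^\eps)^2-\partial_t+\sum_{j\ge1}a_j^\eps V_j^\eps+a_0^\eps.$$
On $\{\|y\|<8\}$, its coefficients depend continuously on $\eps\in[0,\eps_0]$ in the $C^\infty$ topology, and it satisfies H\"ormander's condition with brackets of bounded length. For such a family, H\"ormander's estimate is uniform \cite[Theorem B.1]{CHT}. That is, there is $\varsigma>0$ such that, for every real $s$ and all cutoffs $\chi,\chi'$ with $\chi'=1$ near $\operatorname{supp}\chi$,
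$$\|\chi g\|_{H^{s+\varsigma}}\le C\big(\|\chi'\mathcal P^\eps g\|_{H^s}+\|\chi'g\|_{H^s}\big)$$
for smooth $g$, with $C$ independent of $\eps$.

As in Lemma \ref{orbit}, the occupation measure of $Y^\eps$ has a smooth density $g^\eps$ on $\{0<\|y\|<8\}$, and $\mathcal P^\eps g^\eps=0$ there. Its mass on this set is at most $64$, so $g^\eps$ is bounded in $H^{-k-1}_{\rm loc}$. Iterating the estimate and using Sobolev embedding bounds $g^\eps$ on $Q'$.

\smallskip
\emph{Proof of (iii).} For a nonempty word $I$ in $\{0,\dots,m\}$ of weight $|I|$, let $V_I$ be the corresponding product of fields. Then
$$V_I^\eps x_i=\eps^{|I|-w_i}(V_Ix_i)\circ\delta_\eps,$$
and $V_Ix_i$ is bounded on $\R^{1+k}$. Expand $x_i(Y^\eps_t)$ by the stochastic Taylor formula up to weight $w_i$. The terms of lower weight vanish by \eqref{order}. Those of weight $w_i$ do not depend on $\eps$. The remainder is a finite sum of iterated It\^o and time integrals of functions $V_I^\eps x_i(Y^\eps)$ with $|I|>w_i$, and these functions are uniformly $O(\eps)$. Doob's inequality gives (iii), as well as the bound $\E\sup_{t\le1}|Y^\eps_t|^2\le C$.

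\smallskip
\emph{Proof of (iv).} The last bound, \eqref{scaling} and the Borel--Cantelli lemma give
$$\sup_{t\le4^{-n}}\|Y_t\|\le n2^{-n}$$
for all large $n$, almost surely. On the other hand, $\|Y_t\|\ge\sqrt t$. This completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{AX} A\"it-Sahalia, Y. and Xiu, D. (2019). Principal component analysis of high-frequency data. \textit{J. Amer. Statist. Assoc.}, \textbf{114}, 287--303.

\bibitem{AKLM} Alekseevsky, D., Kriegl, A., Losik, M. and Michor, P. W. (1998). Choosing roots of polynomials smoothly. \textit{Israel J. Math.}, \textbf{105}, 203--233.

\bibitem{BS} Bianchini, R. M. and Stefani, G. (1990). Graded approximations and controllability along a trajectory. \textit{SIAM J. Control Optim.}, \textbf{28}, 903--924.

\bibitem{CHT} Colin de Verdi\`ere, Y., Hillairet, L. and Tr\'elat, E. (2021). Small-time asymptotics of hypoelliptic heat kernels near the diagonal, nilpotentization and related results. \textit{Ann. H. Lebesgue}, \textbf{4}, 897--971. Numbering as in arXiv:2004.06461.

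\bibitem{DM} van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. \textit{Duke Math. J.}, \textbf{84}, 497--540.

\bibitem{FV} Friz, P. and Victoir, N. (2010). \textit{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press.

\bibitem{GM} Graczyk, P. and Ma\l ecki, J. (2013). Multidimensional Yamada--Watanabe theorem and its applications to particle systems. \textit{J. Math. Phys.}, \textbf{54}, 021503.

\bibitem{He} Hermes, H. (1991). Nilpotent and high-order approximations of vector field systems. \textit{SIAM Rev.}, \textbf{33}, 238--264.

\bibitem{Ho} H\"ormander, L. (1967). Hypoelliptic second order differential equations. \textit{Acta Math.}, \textbf{119}, 147--171.

\bibitem{Kac} Kac, M. (1943). On the average number of real roots of a random algebraic equation. \textit{Bull. Amer. Math. Soc.}, \textbf{49}, 314--320.

\bibitem{Kato} Kato, T. (1976). \textit{Perturbation Theory for Linear Operators}. Second edition. Springer.

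\bibitem{KP} Kurdyka, K. and Paunescu, L. (2008). Hyperbolic polynomials and multiparameter real-analytic perturbation theory. \textit{Duke Math. J.}, \textbf{141}, 123--149.

\bibitem{McK} McKean, H. P. (1963). A winding problem for a resonator driven by a white noise. \textit{J. Math. Kyoto Univ.}, \textbf{2}, 227--235.

\bibitem{Na} Nagano, T. (1966). Linear differential systems with singularities and an application to transitive Lie algebras. \textit{J. Math. Soc. Japan}, \textbf{18}, 398--404.

\bibitem{OS} Ohashi, A. and Simas, A. B. (2015). Principal component analysis for semimartingales and stochastic PDE. arXiv:1503.05909.

\bibitem{Pe} Perruchaud, P. (2022). Kinetic Dyson Brownian motion. \textit{Electron. Commun. Probab.}, \textbf{27}, no. 37, 1--12.

\bibitem{Ra} Rainer, A. (2011). Quasianalytic multiparameter perturbation of polynomials and normal matrices. \textit{Trans. Amer. Math. Soc.}, \textbf{363}, 4945--4977.

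\bibitem{Su} Sussmann, H. J. (1973). Orbits of families of vector fields and integrability of distributions. \textit{Trans. Amer. Math. Soc.}, \textbf{180}, 171--188.

\bibitem{YY} Yano, K. and Yor, M. (2015). Around Tsirelson's equation, or: The evolution process may not explain everything. \textit{Probab. Surv.}, \textbf{12}, 1--12.

\bibitem{YC} Yomdin, Y. and Comte, G. (2004). \textit{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834. Springer.

\end{thebibliography}

\end{document}
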